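# Zero coverage of Dirichlet process credible intervals in smooth current status models, and a robust remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

With right-censored lifetimes, Dirichlet process credible intervals for a survival probability are, under standard conditions, asymptotic confidence intervals. We prove that this fails for current status data, where each individual is inspected once. We assume that the base measure is fixed and has full support, that the inspection times have no atoms, and that lifetimes, inspection times and base measure have positive Lipschitz densities near the time of interest. The error of the posterior mean, divided by an explicit multiple $r_n$ of $(\log n/n)^{1/3}$, then converges in law to the uniform distribution on $[-1,1]$, while the posterior standard deviation is $o_P(r_n)$. Hence the coverage of equal-tailed and shortest credible intervals tends to zero, at every level and for every prior strength. The near-ignorance Dirichlet process has the opposite defect: its intervals do not shrink. Under the same assumptions, adding any fixed positive amount of freely placed mass to the base measure gives robust intervals of width of order $r_n$ whose coverage tends to one.

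*Keywords:* Dirichlet process; Current status data; Credible intervals; Frequentist coverage; Prior near-ignorance; Bayesian nonparametrics.

## 1. Introduction

In many studies the time of an event is never seen. A serological survey, for instance, records the age of each participant and whether infection has already taken place [1]. Such observations are called current status data, and they are the basic form of interval censoring [2]. An analyst who reports a credible interval for the probability of remaining uninfected at a given age would like it to contain the true value, at least in large surveys. The goal of this work is to decide whether it does when the prior is a Dirichlet process (DP) [3].

Dirichlet priors have been used with this likelihood since the early work on bioassay [4, 5], and sampling algorithms have long been available [6, 7]. For right-censored data, [8] proved a Bernstein–von Mises theorem that justifies DP credible intervals in large samples. To make them more reliable in small samples, Mangili, Benavoli, de Campos and Zaffalon [9] let the base measure range over all measures of a given total mass. The bounds of this near-ignorance DP (or IDP) are attained by placing fictitious deaths at the time of interest or after it. With right censoring, these deaths move the estimate by order $1/n$.

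Less is known when no lifetime is observed exactly. The Bernstein–von Mises theorem of [10] for DP mixtures concerns parameters estimable at rate $n^{-1/2}$. For the related problem of a monotone density, [11] obtains global contraction rates and pointwise consistency, and [12] bounds the contraction rate at zero. The limiting coverage of pointwise intervals in monotone regression is found in [13], but for projections of an unconstrained posterior; there the limit is positive. We know of no earlier pointwise limit law or limiting coverage for the DP posterior itself in a cube-root problem.

Our first contribution is to determine both for current status data, under the support and local smoothness conditions of Assumption 1. Near the time of interest, the posterior concentrates on a single regular staircase with steps of size $(\log n/n)^{1/3}$. The position of the steps is selected by the noise and is uniformly distributed over repeated samples. The posterior mean therefore has a uniform limit law, and the usual credible intervals have limiting coverage zero. Failures of coverage are known for Gaussian priors [14], notably when the prior oversmooths [15]. Here the limiting error is centered, and the failure occurs at every truth that satisfies the assumption, however smooth.

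Our second contribution concerns the remedy. The IDP is too wide for these data, in line with the limits on learning about latent variables found by [16]. However, if the fictitious deaths of [9] are added to a fixed smooth base measure, they force a step at the time of interest. The two ends of this step bracket the true value, and the resulting intervals shrink at the rate $(\log n/n)^{1/3}$ with coverage tending to one.

The proofs borrow from the theory of disordered systems the idea that a weak random field can pin an ordered state [17, 18]. They also use large deviations for a DP of small mass, as studied for its weights by [19].

## 2. Estimation of survival probabilities from current status data

Let $X_1,\dots,X_n$ be independent lifetimes in $(0,\infty)$ with distribution function $F_0$ and survival function $S_0=1-F_0$. Let $Y_1,\dots,Y_n$ be independent inspection times in $(0,\infty)$ with distribution $G$, independent of the lifetimes. We observe only the pairs $(Y_i,d_i)$, where $d_i=1$ if $X_i\le Y_i$ and $d_i=0$ otherwise.

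We write $\mathrm{Dp}(\alpha)$ for the DP with finite base measure $\alpha$, whose total mass is the prior strength. The masses that it gives to the cells of a finite partition have a Dirichlet distribution. Its normalized restrictions to the cells are DPs, independent of each other and of these masses. With $S=1-F$, the posterior is

$$\Pi_\alpha(dF)\ \propto\ \prod_{i=1}^n F(Y_i)^{d_i}S(Y_i)^{1-d_i}\ \mathrm{Dp}(\alpha)(dF).$$

We fix a time $t>0$ and a base measure $\alpha_0$, neither depending on $n$.

**Assumption 1.** *The distribution $G$ has no atoms, and $\alpha_0$ gives positive mass to every open interval of $(0,\infty)$. On some open interval containing $t$, each of $F_0$, $G$ and $\alpha_0$ has a strictly positive Lipschitz density.* ■

Denote the first two densities by $f_0$ and $g$, and set

$$r_n=\left(\frac{F_0(t)S_0(t)f_0(t)}{2g(t)}\,\frac{\log n}{n}\right)^{1/3},\qquad h=\frac{r_n}{f_0(t)}.\tag{1}$$

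**Definition 1.** *For $s\ge0$, the class $\mathscr A_s$ consists of the base measures $\alpha_0+\beta$, where $\beta$ is any nonnegative measure of total mass at most $s$.* ■

### 2.1. Survival curve estimator

We begin with a contraction rate in the local supremum norm, uniform over this class. All proofs are given in Section 5.

**Theorem 1.** *Under Assumption 1, for every $s\ge0$ there are $K_0,\delta>0$ such that, with probability tending to one,*

$$\Pi_\alpha\Big(\sup_{|x-t|\le\delta}|S(x)-S_0(x)|>K_0r_n\Big)\le\frac1n\qquad\text{for all }\alpha\in\mathscr A_s.$$

■

To describe the posterior at this scale, define the rescaled error and the sawtooth

$$e_n(u)=\frac{F(t+uh)-F_0(t)}{r_n}-u,\qquad w(u)=1-(u\bmod 2).$$

By the *joint law* we mean the law obtained by sampling the data and then drawing $F$ from the posterior. Let $\hat S_n$ and $\hat\sigma_n$ be the mean and standard deviation of $S(t)$ under $\Pi_{\alpha_0}$. The next theorem is our main result.

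**Theorem 2.** *Under Assumption 1 and the prior $\mathrm{Dp}(\alpha_0)$,*

$$\frac{\hat S_n-S_0(t)}{r_n}\ \xrightarrow{d}\ \mathrm{Uniform}[-1,1],\qquad \frac{\hat\sigma_n}{r_n}\ \xrightarrow{P}\ 0.$$

*Moreover, under the joint law, $e_n$ converges in distribution in $L^1_{\rm loc}(\mathbb R)$ to $w(\cdot+\omega)$, where $\omega$ is uniform on $[0,2]$.* ■

The limit depends on neither the shape nor the strength of $\alpha_0$. It shows that the rate in Theorem 1 is exact, so the posterior mean is slower by a factor $(\log n)^{1/3}$ than the nonparametric maximum likelihood estimator [2].

The scale has a simple explanation. A flat piece of length $h$ costs order $nh^3$ in log-likelihood, while a visible jump within that length costs about $\log(1/h)$ in log prior probability. Balancing the two fixes the size of the steps but not their position. The noise contributes order $\sqrt{\log n}$ per step, which is too little to change the size and enough to fix the position.

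**Corollary 1.** *Under Assumption 1, for every constant $k$, the probability that $|\hat S_n-S_0(t)|\le k\hat\sigma_n$ tends to zero. In particular, for every $\gamma\in(0,1)$, the equal-tailed and the shortest $100(1-\gamma)\%$ credible intervals for $S(t)$ under $\Pi_{\alpha_0}$ have coverage tending to zero.* ■

### 2.2. Robust credible intervals

Following [9], the credible interval $[S_*(t),S^*(t)]$ of a class of priors runs from the infimum of the posterior $\gamma/2$ quantiles of $S(t)$ to the supremum of the $1-\gamma/2$ quantiles. Consider first the IDP, which contains all base measures of total mass $s>0$.

**Proposition 1.** *Under Assumption 1,*
$$P(d_1=0\mid Y_1>t)<S_0(t)<P(d_1=0\mid Y_1<t).$$
*Every compact interval lying strictly between these two conditional probabilities is contained in the IDP credible interval with probability tending to one.* ■

The class $\mathscr A_s$ avoids both failures.

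**Theorem 3.** *Let Assumption 1 hold, and let $s>0$ and $\gamma,\varepsilon\in(0,1)$. Under the base measure $\alpha_0+s\delta_t$, the posterior law of*

$$\left(\frac{S(t)-S_0(t)}{r_n},\ \frac{S(t-)-S_0(t)}{r_n}\right)$$

*converges weakly, in probability, to the point mass at $(-1,1)$. With probability tending to one, the credible interval of $\mathscr A_s$ satisfies*

$$(1-\varepsilon)r_n\le S_0(t)-S_*(t)\le K_0r_n,\qquad (1-\varepsilon)r_n\le S^*(t)-S_0(t)\le K_0r_n.$$

■

One posterior thus suffices in practice. Under $\alpha_0+s\delta_t$, the interval from the $\gamma/2$ quantile of $S(t)$ to the $1-\gamma/2$ quantile of $S(t-)$ has width $(2+o_P(1))r_n$ and coverage tending to one.

### 2.3. Comparison of survival probabilities

The three-way decision rule of [9] can be applied to the hypothesis $S(t)<S'(t)$ about two populations. It is indeterminate when the lower posterior probability is below $1-\gamma$ and the upper one is above.

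**Corollary 2.** *Consider two independent samples with independent priors. Suppose that both satisfy Assumption 1, that both sizes tend to infinity, and that the true survival probabilities at $t$ are equal. With the two fixed base measures, the posterior probability of $S(t)<S'(t)$ converges in law to a Bernoulli$(1/2)$ variable. If each base measure ranges over its class $\mathscr A_s$, with $s>0$, the lower and upper posterior probabilities tend in probability to $0$ and $1$.* ■

A two-sided comparison based on these single priors therefore reports a nonexistent difference with probability tending to one. The robust comparison is indeterminate in this case, and by Theorem 1 it detects any fixed true difference.

## 3. An example

**Example 1.** *Let lifetimes and inspection times have the same exponential distribution, let $\alpha_0$ be any positive multiple of an exponential distribution, and let $t$ be the median lifetime. Then $r_n=\frac12(\log n/n)^{1/3}$. The usual $95\%$ interval has width $o_P(r_n)$ and misses $S_0(t)=1/2$ with probability tending to one. The IDP interval asymptotically contains every value between $1/4$ and $3/4$. The interval described after Theorem 3 has endpoints $1/2\pm(1+o_P(1))r_n$.*

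## 4. Conclusions

In smooth current status models, a fixed smooth DP prior gives pointwise credible intervals whose coverage tends to zero. Fictitious deaths, which are a small-sample correction under right censoring, here change the limiting coverage from zero to one.

The results are asymptotic. The proof bounds the posterior spread only through negative powers of $\log n$, so it does not quantify the loss of coverage at a given sample size. The robust intervals are conservative, and wider by a factor of order $(\log n)^{1/3}$ than likelihood ratio intervals [20]. We have not treated hyperpriors on the strength, priors that change with $n$, or repeated inspections.

## 5. Supplementary material: proofs

Write $\lambda=\log n$, so that $nh^3\asymp\lambda$ and $\log(1/h)\sim\lambda/3$. The positive constants $c,C$ may change from line to line and do not depend on $n$, $F$ or $\alpha\in\mathscr A_s$. "With high probability" means on an event for the data whose probability tends to one.

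Apply an increasing transformation of time whose derivative near $t$ is the density of $\alpha_0$. This preserves Assumption 1, $r_n$ and the posterior of $S(t)$, and changes the local coordinate $u$ by $O(h)$ on compact sets. We may therefore assume that **$\alpha_0$ is Lebesgue measure near $t$**. Fix $I=[t-2\delta,t+2\delta]$ inside the open interval where this and Assumption 1 hold.

### 5.1. The contraction rate

We use a small-ball bound of the type found in [21]. Suppose a Dirichlet vector has $m$ parameters, each at least $a$, with sum at most $\bar s=\alpha_0(0,\infty)+s$. For any probability vector $q$ and $0<\rho<1$, its partial sums are all within $\rho$ of those of $q$ with probability at least

$$\big[c\,a\,(\rho/2m)^{\bar s+1}\big]^m.\tag{2}$$

Indeed, consider the vectors $(1-\rho)q+\rho v$, where $v$ is a probability vector with all $v_i\ge1/(2m)$. They fill a volume $(\rho/2)^{m-1}/(m-1)!$, on which the density is at least $[c\,a\,(\rho/2m)^{\bar s}]^m$.

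The first lemma is a variant of the consistency argument of [22] that needs no tail conditions.

**Lemma 1.** *For every $\zeta>0$ there is $c>0$ such that, with high probability, $\Pi_\alpha(\sup_I|F-F_0|>\zeta)\le\exp(-cn)$ for all $\alpha\in\mathscr A_s$.*

*Proof.* By monotonicity, the event implies $\int(F-F_0)^2dG\ge c_\zeta>0$. Put $p_F(y,1)=F(y)$, $p_F(y,0)=S(y)$ and $\ell_0=E\log p_{F_0}(Y_1,d_1)$. For small $\eta>0$, choose $(\tau_1,\tau_2]\supset I$ of $G$-measure at least $1-\eta$, with $0<\tau_1<\tau_2<\infty$.

Condition on the normalized restrictions of $dF$ to $(0,\tau_1]$ and $(\tau_2,\infty)$. This does not change the prior of $F$ on $[\tau_1,\tau_2]$. An observation with $Y_i\le\tau_1$ contributes a fixed multiple of $F(\tau_1)$ if $d_i=1$, and a factor in $[S(\tau_1),1]$ otherwise. The right tail is symmetric. After dropping the fixed multipliers, every tail factor lies between $\min\{F(\tau_1),S(\tau_2)\}$ and $1$. Let $n\ell_n(F)$ be the resulting log-likelihood.

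The law of large numbers is uniform over uniformly bounded monotone functions. Apply it to $\log(p_F+\eta)$, and apply Pinsker's inequality to $(p_F+\eta)/(1+2\eta)$. Uniformly in $F$, this gives

$$\ell_n(F)\le\ell_0-2\int(F-F_0)^2dG+C\eta\log(1/\eta)+o_P(1).$$

Next let $\tilde F=2\eta+(1-4\eta)F_0$, and partition $(\tau_1,\tau_2]$ into finitely many intervals of $G$-measure at most $\eta^2/2$. By (2), the event that $|F-\tilde F|\le\eta^2/2$ at all their endpoints has prior probability bounded below, uniformly in $\alpha$. On this event, $\eta\le F\le1-\eta$ on $[\tau_1,\tau_2]$ and $\int_{\tau_1}^{\tau_2}|F-\tilde F|\,dG\le\eta^2$. Since $p_{\tilde F}\ge(1-4\eta)p_{F_0}$, we have there

$$\ell_n(F)\ge\ell_0-C\eta\log(1/\eta)-o_P(1).$$

For $\eta$ small enough, Bayes' formula gives the claim, uniformly in the conditioning. ■

*Proof of Theorem 1.* Choose $\eta>0$ with $2\eta\le F_0\le1-2\eta$ on $I$. For grid points $x_i=t+ih\in I$, put $\Delta_i=|F(x_i)-F_0(x_i)|/r_n$. For $j<k$, let $\Lambda_{jk}(F)$ be the log-likelihood ratio of $F$ to $F_0$ from the observations in $(x_j,x_k]$.

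*Step 1: likelihood bounds.* Consider the number of observations with a given value of $d_i$ in a subinterval of $I$ of length at most $h$. With high probability, all these counts are within $C\sqrt{nh\lambda}\le C\lambda/h$ of their means. This follows from Bernstein's inequality and a union bound over endpoints in $n^{-1}\mathbb Z$. We work on this event.

Suppose $\eta\le F\le1-\eta$ on $[x_j,x_k]$. On a cell $(x_{i-1},x_i]$, the functions $\log(F/F_0)$ and $\log(S/S_0)$ have supremum norm and variation at most $Ch(1+\Delta_{i-1}+\Delta_i)$. By integration by parts, the contribution of the cell to $\Lambda_{jk}$ is within $C\lambda(1+\Delta_{i-1}+\Delta_i)$ of its mean.

That mean lies between two negative constant multiples of $n\int(F-F_0)^2dx$ over the cell. By monotonicity, $|F-F_0|\ge r_n(\Delta_i-C)$ on one of the two cells adjacent to $x_i$. Summing over cells and absorbing the interior linear terms, we obtain

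$$-C\lambda\sum_{i=j}^k(1+\Delta_i^2)\ \le\ \Lambda_{jk}(F)\ \le\ -c\lambda\sum_{j<i<k}\Delta_i^2+C\lambda Q_{jk},\tag{3}$$

where $Q_{jk}=k-j+\Delta_j^3+\Delta_k^3$.

*Step 2: a posterior inequality on each interval.* Condition on $F$ outside $(x_j,x_k)$, with both boundary values in $[\eta,1-\eta]$. Let $F^*$ be $F_0$ truncated to the range $[F(x_j),F(x_k)]$. By (2) with $a=h$ and $\rho=r_n$, the conditional prior probability that $|F-F^*|\le r_n$ at all interior grid points is at least $\exp\{-C\lambda(k-j)\}$. On this event,

$$\Delta_i\le1+(\Delta_j-c(i-j))_++(\Delta_k-c(k-i))_+,$$

so (3) gives $\Lambda_{jk}\ge-C\lambda Q_{jk}$. The normalizing constant of the conditional posterior is thus at least $\exp(-C\lambda Q_{jk})$. By the upper bound in (3), there is $C_1$ such that

$$\sum_{j<i<k}\Delta_i^2\le C_1Q_{jk}\tag{4}$$

with conditional posterior probability at least $1-n^{-3}$.

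There are $o(n)$ pairs $(j,k)$. Fix $\zeta\le\eta$ and use Lemma 1. With high probability, every $\Pi_\alpha$ then gives mass at least $1-1/n$ to the event that all the inequalities (4) hold and $\sup_I|F-F_0|\le\zeta$.

*Step 3: a large error would spread.* Take $F$ in this event and $|x_i-t|\le3\delta/2$. Set $E_m=\sum_{|l-i|<m}\Delta_l^2$ and $\bar m=\lfloor\delta/(2h)\rfloor$. By (4),

$$E_m\le C_1\big\{2m+(E_{m+1}-E_m)^{3/2}\big\},\qquad1\le m\le\bar m.$$

Choose $c_1>0$ with $(c_1/2C_1)^{2/3}\ge7c_1$, and then $m_0$ with $c_1m_0^2\ge4C_1$. If $E_m\ge c_1(m+m_0)^3$, then $E_m\ge4C_1m$, and so

$$E_{m+1}-E_m\ge(E_m/2C_1)^{2/3}\ge7c_1(m+m_0)^2.$$

Hence $E_{m+1}\ge c_1(m+1+m_0)^3$. By induction, $\Delta_i^2=E_1\ge c_1(1+m_0)^3$ would imply $E_{\bar m}\ge c_1\bar m^3$. But $E_{\bar m}\le2\bar m\zeta^2/r_n^2\le C\zeta^2\bar m^3$, and neither $c_1$ nor $C$ depends on $\zeta$. For small $\zeta$ this is a contradiction. The $\Delta_i$ are therefore bounded, and monotonicity extends the bound between grid points. ■

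### 5.2. A Gaussian approximation

Fix $v\in\mathbb R$, put $t_v=t+vh$, and define

$$e^v_n(u)=\frac{F(t_v+uh)-F_0(t_v)}{r_n}-u=e_n(u+v)+O(h).\tag{5}$$

Let $\theta=\sqrt{\lambda/2}$. Integrals of functions of bounded variation against Brownian motion are defined pathwise, by integration by parts.

**Lemma 2.** *Fix $v$ and $K'$, and let $1\le M=M_n\le n^{1/20}$. Let $\Lambda(F)$ be the log-likelihood ratio from the observations in $(t_v-Mh,t_v+Mh]$. The data can be coupled with a two-sided standard Brownian motion $B$ so that, with $e=e_n^v$,*

$$\Lambda(F)=\theta\int_{-M}^Me\,dB-\frac\lambda4\int_{-M}^Me^2du+o_P(1),\tag{6}$$

*uniformly over all $F$ with $|e|\le K'$ on $[-M,M]$.*

*Proof.* Put $p_1=F_0(t)$ and $p_0=S_0(t)$. Let $\|\cdot\|$ be the supremum norm plus the total variation on $[-M,M]$; this norm is submultiplicative. Since $e(u)+u$ is nondecreasing, $\|e\|\le CM$. The Lipschitz conditions give, at the points $t_v+uh$ and with remainders measured in this norm,

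$$F-F_0=r_ne+O(h^2M^2),$$
$$\log\frac F{F_0}=\frac{r_ne}{p_1}+O(h^2M^2),\qquad\log\frac S{S_0}=-\frac{r_ne}{p_0}+O(h^2M^2).$$

By (1), $ng(t)hr_n^2/(p_0p_1)=\lambda/2$. A second-order expansion of the Bernoulli Kullback–Leibler divergence shows that the mean of $\Lambda(F)$ is $-\frac\lambda4\int e^2du+O(\lambda hM^3)$.

Let $N_d(u)$ be the centered count of observations with $d_i=d$ between $t_v$ and $t_v+uh$, with its sign reversed for $u<0$. Then $\sup|N_d|=O_P(\sqrt{nhM})$, and the centered part of $\Lambda(F)$ is uniformly

$$\int e\,dZ+O_P(\sqrt\lambda\,hM^{5/2}),\qquad Z=r_n(N_1/p_1-N_0/p_0).$$

By [23], the centered counting function of $n$ independent real variables with common distribution function $\Gamma$ can be coupled to be uniformly within $O_P(\log n)$ of $\sqrt n\,B^\circ\circ\Gamma$, where $B^\circ$ is a Brownian bridge. Apply this to $(2d_i-1)Y_i$, and write the bridge as a Brownian motion minus a linear term. We get independent Brownian motions $B_0,B_1$ and deterministic functions $\sigma_d(u)=u+O(hM^2)$ such that, uniformly in $|u|\le M$,

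$$N_d(u)=\sqrt{ng(t)hp_d}\ B_d(\sigma_d(u))+O_P(\lambda+\sqrt n\,hM).$$

Set $B=\sqrt{p_0}\,B_1-\sqrt{p_1}\,B_0$. The Brownian modulus of continuity gives $\sup|Z-\theta B|=O_P(\lambda M\sqrt h)$. Replacing $Z$ by $\theta B$ thus costs $O_P(\lambda M^2\sqrt h)$. All the errors tend to zero because $M\le n^{1/20}$. ■

### 5.3. The optimal staircase

Fix $K=K_0+2$. For $T>2K$, boundary values $y,z\in[-K,K]$ and a probability measure $D$ on $[0,T]$, consider the path

$$e(u)=y+(T+z-y)D[0,u]-u,\qquad e(0-)=y.\tag{7}$$

Under the prior $\mathrm{Dp}(\alpha_0)$, given its values at the ends of an interval of length $T$ in the window of Lemma 2, $e^v_n$ has this form with $D\sim\mathrm{Dp}(h\,du)$.

Let $J\le\infty$ be the number of support points of $D$, and define

$$H(y,z,D)=\frac14\int_0^T(e^2-1)\,du+\frac J3,\qquad A_T(y,z)=\min_DH(y,z,D).$$

With the weak topology on $D$, the space of triples $(y,z,D)$ is compact, the integral is continuous and $J$ is lower semicontinuous. The minimum is therefore attained. Put

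$$\Phi(x)=\frac{x^3-3x}{12},\qquad U(y)=\Phi(\max\{y,-1\}),\qquad V(z)=-\Phi(\min\{z,1\}).$$

**Lemma 3.** *As $T\to\infty$, the following hold uniformly in $y,z\in[-K,K]$.*

1. *$A_T(y,z)\to U(y)+V(z)$.*
2. *Outside a bounded distance from the endpoints, every minimizing path is a periodic sawtooth with slope $-1$ and jumps from $-\rho$ to $\rho$, where $\rho\to1$.*

*Proof.* A path with finite $J$ has slope $-1$ between its jumps, and $\Phi'(x)=(x^2-1)/4$. If its jumps go from $b_j$ up to $a_j$, then

$$H=\Phi(y)-\Phi(z)+\sum_{j=1}^J\kappa(b_j,a_j),\qquad\kappa(b,a)=\tfrac13+\Phi(a)-\Phi(b).\tag{8}$$

The negative part of $\Phi'$ has integral $1/3$. Hence

$$\kappa(b,a)\ge\int_b^a(\Phi')_+\ge0,\qquad\kappa(-\rho,\rho)=\tfrac16(\rho-1)^2(\rho+2).\tag{9}$$

One can go from $y$ to $0$ in bounded time at cost $U(y)$, as follows. If $y\ge0$, descend. If $-1\le y<0$, descend to $-1$, jump to $1$ and descend. If $y<-1$, jump to $1$ at once and descend. Symmetrically, one can go from $0$ to $z$ in bounded time at cost $V(z)$. Fill the remaining time with equal teeth running from $0$ to $0$, of amplitude $1+O(1/T)$. By (9),

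$$A_T(y,z)\le U(y)+V(z)+O(1/T).$$

For a minimizer, therefore, $\sum_j\kappa(b_j,a_j)\le C$. A path rises only by jumping, and it starts and ends in $[-K,K]$, so (9) gives $|e|\le C$. It follows that every stretch without jumps has bounded length, and $J\ge cT$ for large $T$.

We now use the optimality conditions familiar from quantization [24]. Shifting the level between two consecutive jumps gives $a_j=-b_{j+1}$. Moving the $j$th jump, for $1<j<J$, gives $a_j^2=b_j^2$, hence $a_j=-b_j$. Between its first and last jumps the path is thus a sawtooth of a single amplitude $\rho>0$. Since $(J-2)\kappa(-\rho,\rho)\le C$, we have $\rho\to1$.

In particular, the path passes through $0$. Its jumps must then cover $[y,-1]$ if $y<-1$, and $[1,z]$ if $z>1$. By (8) and (9), $H\ge U(y)+V(z)$. ■

**Lemma 4.** *Fix $T>2K$ and let $D\sim\mathrm{Dp}(h\,du)$ in (7). Uniformly in $y,z\in[-K,K]$,*

$$\frac1\lambda\log E\exp\Big\{-\frac\lambda4\int_0^T(e^2-1)\,du\Big\}\to\frac13-A_T(y,z).\tag{10}$$

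*If a closed set of triples $(y,z,D)$ contains no minimizer, then for some $c>0$ and all large $n$ it contributes at most a fraction $\exp(-c\lambda)$ of this expectation, uniformly in $y,z$.*

*Proof.* We first show that $D$ satisfies a large deviation principle with speed $\lambda$ and rate $(J-1)/3$; compare [19]. In the stick-breaking representation [25], the locations are uniform and the fractions are Beta$(1,Th)$, all independent.

Suppose a measure has more than $k$ support points. Then, for some $\varepsilon>0$, all measures in a neighborhood of it give mass more than $\varepsilon$ to each of $k+1$ disjoint intervals. For $D$ to lie in this neighborhood, its first $k$ fractions must be below $1-\varepsilon$. This has probability $(1-\varepsilon^{Th})^k=O(h^k)$.

Conversely, every neighborhood of a measure with $k$ support points has probability at least $ch^{k-1}$. It suffices to put the first $k$ locations and the first $k-1$ fractions in suitable fixed intervals, and the $k$th fraction near one. The Beta density is at least $Th$ for small $h$, and the last requirement has probability tending to one.

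On a compact space these local bounds give the large deviation principle. Varadhan's lemma [26, Section 4.3] states that, for continuous $\Psi$, $\lambda^{-1}\log E\exp(\lambda\Psi)$ tends to the supremum of $\Psi$ minus the rate, with the corresponding upper bound on closed sets. This gives both claims for fixed $(y,z)$.

For uniformity, take $(y_n,z_n)\to(y,z)$. The integrals in (10) converge uniformly in $D$. The sections of the closed set at $(y_n,z_n)$ eventually lie in any given closed neighborhood of its section at $(y,z)$, and this neighborhood can be chosen to contain no minimizer. ■

### 5.4. Proof of Theorem 2

Fix $v$. By Theorem 1, the posterior probability that $|e_n^v|\le K$ on $[-n^{1/20},n^{1/20}]$ tends to one in probability. Since $e_n(u)+u$ is monotone, Helly's theorem shows that the joint laws of $e_n$ are tight in $L^1_{\rm loc}$. Let $\mathscr W$ be the set of translates of $w$.

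*Step 1: every limit law is carried by $\mathscr W$.* Fix $R,\varepsilon>0$. By Lemma 3, there is $T$ such that every minimizer on $[-T,T]$ with boundary values in $[-K,K]$ is at distance less than $\varepsilon$ from $\mathscr W$ in $L^1[-R,R]$.

Condition on $e_n(\pm T)\in[-K,K]$, so that $|e_n|\le K+2T$ in between. By Lemma 2 with $M=T$, the log-likelihood is uniformly $-\frac\lambda4\int e_n^2du+O_P(\sqrt\lambda)$. By Lemma 4, the closed set where the distance from $\mathscr W$ is at least $\varepsilon$ has conditional posterior probability at most $\exp\{-c\lambda+O_P(\sqrt\lambda)\}$. As $R$ and $\varepsilon$ are arbitrary, the claim follows.

*Step 2: distant boundary values are forgotten.* By Lemma 3, choose $L>2K$ such that
$$|A_L(y,z)-U(y)-V(z)|\le1/100\qquad\text{on }[-K,K]^2.$$
Let $M$ be the largest multiple of $L$ not exceeding $n^{1/20}$, and divide $[-M,M]$ into blocks of length $L$.

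Given a Brownian motion $B$, define a probability measure $\mu_{y,z}$ on paths as follows. Start from the prior (7) on $[-M,M]$ with boundary values $y,z$. Restrict it to the event that $|e|\le K$ at all block endpoints, on which $|e|\le K+L$ throughout. Then weight it by

$$\exp\Big\{\theta\int_{-M}^Me\,dB-\frac\lambda4\int_{-M}^M(e^2-1)\,du\Big\}$$

and normalize.

The block masses are Dirichlet, and the normalized restrictions are independent. The successive endpoint values $y_j$ therefore have density proportional to $\prod_jk_j(y_{j-1},y_j)$, where

$$k_j(x,x')=(L+x'-x)^{Lh-1}\,E_D\exp\Big\{\theta\int e\,dB-\frac\lambda4\int(e^2-1)\,du\Big\}.$$

Here the integrals run over block $j$, and $e$ is the path (7) from $x$ to $x'$. Given the endpoint values, the paths in different blocks are independent.

Call a block *calm* if the oscillation of $B$ on it is at most $\lambda^{1/4}$. On a calm block, $|\theta\int e\,dB|\le C\lambda^{3/4}$. By (10) and the choice of $L$, for large $n$ and all $x,x'\in[-K,K]$,

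$$n^{-1/80}\le k_j(x,x')\,n^{U(x)+V(x')-1/3}\le n^{1/80}.\tag{11}$$

For fixed $z$, the endpoint values form a Markov chain from left to right. Its transition density is proportional to $k_j(x,x')q_j(x')$, where $q_j(x')$ is the total weight of the blocks to the right. These transitions do not depend on $y$. On a calm block, (11) shows that the transition density is at least

$$n^{-1/40}\,\frac{n^{-V(x')}q_j(x')}{\int_{-K}^Kn^{-V}q_j},$$

whatever the starting point $x$. Two chains with different starting values can thus be made to coalesce at each calm block with probability at least $n^{-1/40}$. The same argument applies from right to left.

Each block is calm with probability tending to one. By Markov's inequality, for fixed $R$, with high probability there are at least $M/(2L)$ calm blocks on each side of $[-R,R]$. The laws of $e|_{[-R,R]}$ under $\mu_{y,z}$ and under $\mu:=\mu_{0,0}$ then differ in total variation by at most

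$$2(1-n^{-1/40})^{M/(2L)}\to0,$$

uniformly in $y,z$.

Now condition the posterior of $e_n^v$ on its values $y,z$ at $\pm M$ and on the restriction at the block endpoints. By Lemma 2, the result is uniformly within $o_P(1)$ of $\mu_{y,z}$ in total variation. The restriction has posterior probability $1-o_P(1)$. Under the coupling of Lemma 2 we conclude that

$$\big\|\Pi_{\alpha_0}\big(e_n^v|_{[-R,R]}\in\cdot\big)-\mu\big(e|_{[-R,R]}\in\cdot\big)\big\|_{\rm TV}\xrightarrow{P}0.\tag{12}$$

*Step 3: the position of the steps is uniform.* The distribution of the random measure $\mu$ does not depend on $v$. Averaging (12) shows that, on compact intervals, the joint laws of $e_n^v$ and $e_n$ differ by $o(1)$. By (5), every limit law of $e_n$ is invariant under all translations. Translations act on $\mathscr W$ as rotations of the circle $\mathbb R/2\mathbb Z$. By Step 1, the only possible limit is therefore the law of $w(\cdot+\omega)$ with $\omega$ uniform.

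*Step 4: the data determine the position.* Fix $0<\varepsilon<1$. Let $m_-$ and $m_+$ be the averages of $e(u)+u$ over $[-\varepsilon,0]$ and $[0,\varepsilon]$, and let $\psi=\varepsilon^{-1}I_{[0,\varepsilon]}$.

Adding $\tau\psi\,du$ to $dB$ multiplies the density of $\mu$ by a factor proportional to $\exp(\tau\theta m_+)$. The derivative of the mean $\mu(m_+)$ at $\tau=0$ is thus $\theta\operatorname{Var}_\mu(m_+)$. As $m_+$ is bounded, we may differentiate the Cameron–Martin formula to get

$$\theta\,E\operatorname{Var}_\mu(m_+)=E\Big[\mu(m_+)\int\psi\,dB\Big]\le\frac{K+L+1}{\sqrt\varepsilon}.$$

Since $\theta\to\infty$, this variance tends to zero in mean. By (12), the values of $m_+$ for two conditionally independent posterior draws differ by $o_P(1)$.

Monotonicity gives $m_-\le e_n(0)\le m_+$. By Step 3, $(m_-,m_+)$ converges under the joint law. Both coordinates of its limit equal $w(\omega)$ unless the sawtooth jumps in $[-\varepsilon,\varepsilon]$, which has probability $\varepsilon$. Letting $\varepsilon\to0$ yields two conclusions:

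- Under the joint law, $e_n(0)$ converges to $w(\omega)$, which is uniform on $[-1,1]$.
- The values of $e_n(0)$ for two conditionally independent posterior draws differ by $o_P(1)$.

We always have $|e_n(0)|\le1/r_n$. With high probability, $|e_n(0)|\le K$ outside posterior mass $1/n$, and $nr_n^2\to\infty$. The second conclusion therefore implies that the posterior variance of $e_n(0)$ tends to zero in probability. By the first, its posterior mean converges in law to the uniform distribution. Since $e_n(0)=-(S(t)-S_0(t))/r_n$, the theorem follows. ■

### 5.5. The remaining proofs

We first record a fact about atoms. Let $\alpha\ne0$ have no atom at $t$, and let $s>0$. A draw from $\mathrm{Dp}(\alpha+s\delta_x)$ is a mixture of $\delta_x$ and a draw from $\mathrm{Dp}(\alpha)$, with an independent Beta weight. If $x>t$ and no $Y_i$ lies in $[t,x]$, moving this atom from $t$ to $x$ does not change the likelihood. Hence

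$$\text{the law of }S(t)\text{ under }\Pi_{\alpha+s\delta_x}\ =\ \text{the law of }S(t-)\text{ under }\Pi_{\alpha+s\delta_t}.\tag{13}$$

Such an $x$ exists almost surely.

*Proof of Theorem 3.* Use the base measure $\alpha_0+s\delta_t$. For fixed $T>2K$, put $y=e_n(-T)$, $b=e_n(0-)$, $a=e_n(0)$ and $z=e_n(T)$. By Theorem 1 we may restrict all four to $[-K,K]$. Given $y,z$, the prior density of $(b,a)$ on $b<a$ is proportional to

$$(T+b-y)^{Th-1}(a-b)^{s-1}(T+z-a)^{Th-1}.$$

The outer factors are bounded above and away from zero. The paths on the two sides of $0$ are conditionally independent and of the form (7). By Lemma 2 and (10), the posterior density is proportional to

$$(a-b)^{s-1}\exp\big\{-\lambda\,[A_T(y,b)+A_T(a,z)+o_P(1)]\big\},$$

with a uniform error term.

The continuous function $V(b)+U(a)$ has its unique minimum at $(b,a)=(-1,1)$. Given a neighborhood of this point, choose $\eta>0$ such that the function exceeds its minimum by at least $4\eta$ outside the neighborhood. By Lemma 3, choose $T$ such that $A_T(y,b)+A_T(a,z)$ is uniformly within $\eta$ of $U(y)+V(b)+U(a)+V(z)$. Compare with a fixed small ball on which the excess is at most $\eta$. The posterior mass outside the neighborhood is then at most $C\exp\{-\lambda(\eta-o_P(1))\}$.

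This proves the first statement. The lower bounds in the second follow from the first and (13), and the upper bounds from Theorem 1. ■

*Proof of Proposition 1.* The strict inequalities hold because $S_0$ is nonincreasing, is strictly decreasing near $t$, and $G$ has a positive density there. Both conditional probabilities lie in $(0,1)$.

Give mass $s/3$ to each of three points: $t$, a point below $t$ and all the $Y_i$, and a point above them. Then $(S(t),S(t-))$ has a fixed positive continuous prior density on $\{0<x<x'<1\}$. Its likelihood is that of two binomial samples, formed by the observations with $Y_i>t$ and with $Y_i<t$. Its posterior thus concentrates at the pair of conditional probabilities. Now apply (13) with an atom of mass $s/3$. ■

*Proof of Corollary 1.* The first claim follows from Theorem 2, since the uniform law has no atom at zero. By Chebyshev's inequality, both intervals lie within $k\hat\sigma_n$ of $\hat S_n$ for some $k$ depending only on $\gamma$. ■

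*Proof of Corollary 2.* Let $r,r'$ be the scales (1) of the two samples, and pass to a subsequence along which $r/(r+r')$ converges. By Theorem 2, the posterior variance of $(S'(t)-S(t))/(r+r')$ tends to zero. Its posterior mean converges in law to a nonzero linear combination of two independent uniform variables on $[-1,1]$. This limit is symmetric and has no atoms, which gives the first claim.

For the second, place the free mass at $t$ in one population and just after $t$ in the other. Apply Theorem 3 and (13), and then exchange the populations. ■
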